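# Patterns of Assignment and Sharp Sensitivity Analysis for Differences-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Differences-in-differences (DID) removes additive bias but remains vulnerable to confounders that change over time. For matched quadruples, Keele, Small, Hsu and Fogarty (2019) showed that a hidden bias of size $\Gamma$ can be accommodated by running a paired sensitivity analysis at $\Gamma^2$. We show that this rule is conservative under their own model. For every signed rank statistic with nondecreasing scores and every sample size, we find the exact worst-case null distribution, in both the one-parameter and the two-parameter model. The resulting p-values are strictly smaller for data without ties or zeros. The sign test can be run at $\Gamma$, and Wilcoxon's test, in large samples, at $\Gamma^2(\Gamma+3)/(3\Gamma+1)$. Neither value can be lowered. We extend the method to data-dependent scores, heterogeneous effects and triple differences. Finally, we determine the largest design sensitivity that any test can achieve.

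## 1 Assessing hidden bias in before-and-after studies of policy changes

Governments rarely randomize their policies, so the effect of a reform is often judged by comparing the change in an affected group with the change in an unaffected one. Keele et al. (2019) give two examples: a cut in sick pay in Germany and the adoption of election day registration in Wisconsin. Such a comparison removes a common trend and a stable gap between the groups. It does not remove a confounder whose role changes between the periods, and so one asks how strong such a confounder would have to be to explain the findings.

### 1.1 Bounding hidden bias in matched quadruples

Keele et al. match a treated-control pair from before the reform to a pair of different people from after it. In the manner of Rosenbaum (1987, 2002), they allow the odds of treatment in each pair to be distorted by a factor of $\Gamma$. They then show that a paired analysis at $\Gamma^2$ is valid for the DID contrasts. Building on Rosenbaum and Silber (2009), they also give a bound with separate parameters for treatment and outcome.

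To our knowledge these remain the best bounds for this design. Cohn et al. (2023) adapt the model to longitudinal data, where each matched set involves a single assignment. Rambachan and Roth (2023), Leavitt (2026) and Wang et al. (2026) measure departures from parallel trends on other scales. In ordinary matched studies, less pessimistic analyses follow from bounds on the average bias (Hasegawa and Small 2017; Fogarty and Hasegawa 2019), on its quantiles (Wu and Li 2025), or on the distribution of the confounder (Lin et al. 2026). Those methods add or reinterpret a sensitivity parameter. Here the model and its parameters stay as they are.

### 1.2 Motivating a sharper sensitivity analysis

Think of the two assignments in a quadruple as two biased coins. Given that the coins agree, their biases multiply, which produces $\Gamma^2$. Given that they disagree, their biases cancel. The $\Gamma^2$ rule is sharp conditionally on the pattern of agreement, because the worst confounder may then be chosen to suit the pattern. In the model, however, the confounder is fixed before the coins are tossed, and it cannot arrange for them to agree every time. When $\Gamma$ is near one, about half of the quadruples escape bias even in the worst case.

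The same distinction appears in differential privacy, where the optimal composition theorem of Kairouz et al. (2017) improves on multiplying odds bounds. We borrow its reduction to extreme coins. The further task here is to control statistics that rank many quadruples against one another, when neither the identities nor the ranks of the biased quadruples are known.

Section 2 reviews the model. Section 3 derives the exact worst case, extends it, and finds the limit of what any test can do. Section 4 illustrates the gains. Two longer proofs are in the appendix.

## 2 The Matched Differences-in-Differences Design

### 2.1 Notation and Additive Bias

There are $I$ quadruples. Quadruple $i$ has individuals $j=1,2$ in each period $t=1,2$, and $Z_{ij}^{(t)}$ indicates membership in the treated group, with $Z_{i1}^{(t)}+Z_{i2}^{(t)}=1$. Probabilities are conditional on this structure and on all covariates, including an unmeasured $u_{ij}^{(t)}\in[0,1]$. The responses are

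$$R_{ij}^{(t)}=\mu_i+\beta_iZ_{ij}^{(t)}+(\eta_i+\tau Z_{ij}^{(t)})1\{t=2\}+\epsilon_{ij}^{(t)},$$

where the additive terms $\mu_i,\beta_i,\eta_i$ are arbitrary. Put $V_{it}=Z_{i1}^{(t)}-Z_{i2}^{(t)}$ and $e_{it}=\epsilon_{i1}^{(t)}-\epsilon_{i2}^{(t)}$. The treated-minus-control difference in period 2, less that in period 1, is

$$D_i=\tau+V_{i2}e_{i2}-V_{i1}e_{i1}.\tag{1}$$

We test $\tau=0$. Other values $\tau_0$, and hence confidence sets, are handled by using $D_i-\tau_0$.

### 2.2 A Model of Hidden Bias

Let $d_{it}=u_{i1}^{(t)}-u_{i2}^{(t)}$ and $Y_i(b)=e_{i2}-be_{i1}$ for $b=\pm1$. In the two-parameter model of Keele et al., the $2I$ signs $V_{it}$ and the $I$ vectors $(e_{i1},e_{i2})$ are mutually independent, and

$$\Pr(V_{it}=1)=\exp(\lambda_td_{it})\Pr(V_{it}=-1),\tag{2}$$

$$\Pr\{Y_i(b)>s\}=\exp(\delta_2d_{i2}-b\delta_1d_{i1})\Pr\{Y_i(b)<-s\}\quad\text{for all }s>0,\tag{3}$$

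with $|\lambda_t|\le\log\Lambda$ and $|\delta_t|\le\log\Delta$. Call this model $\mathcal M(\Lambda,\Delta)$.

We write $\Delta=\infty$ when (3) is dropped, so that the residuals are unrestricted and may be treated as constants. Their one-parameter model is $\mathcal M(\Gamma,\infty)$. Throughout, $1<\Lambda<\infty$ and $1<\Delta\le\infty$.

Their main bound says that, given $A_i=|D_i|$ and $B_i=V_{i1}V_{i2}$, the null probability that $D_i>0$ is at most

$$\theta=\frac{\Lambda^2\Delta^2+1}{(1+\Lambda^2)(1+\Delta^2)}.$$

In the one-parameter model, $\theta=\Gamma^2/(1+\Gamma^2)$. We also use

$$p=\frac{\Lambda}{1+\Lambda},\qquad q=1-p,\qquad \kappa=p-q=p^2-q^2,\qquad w=p^2+q^2=\frac{1+\kappa^2}{2}.$$

### 2.3 Test Statistics

Consider $T=\sum_i\psi_i(\mathbf A)X_i$, where the scores $\psi_i(\mathbf A)\ge0$ depend on $\mathbf A=(A_1,\dots,A_I)$ and $X_i$ indicates that $D_i>0$. If $D_i=0$, let $X_i$ be an independent fair coin. Setting it to zero instead only lowers $T$.

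Write $c_1\le\dots\le c_I$ for the sorted scores. A *signed rank statistic* has $c_1,\dots,c_I$ fixed in advance and gives $c_j$ to the $j$th smallest $A_i$, with ties broken at random. The sign test has $c_j=1$ and Wilcoxon's test has $c_j=j$.

## 3 Sharp Sensitivity Analysis for DID

### 3.1 Exact Bounds in the Two-Parameter Model

Assume $\tau=0$. We first reduce the assignments to extreme coins. By (2), $|E V_{it}|\le\kappa$. Without changing any distribution, we may therefore write

$$V_{it}=\xi_{it}U_{it},\qquad \Pr(U_{it}=1)=p,\qquad E\xi_{it}=E V_{it}/\kappa,\tag{4}$$

where the $\xi_{it}$ and $U_{it}$ are independent signs, independent of the residuals. Let $H_i=1\{U_{i1}=U_{i2}\}$ and $N=\sum_iH_i$. Although $N$ is unobserved, it is $\mathrm{Binomial}(I,w)$ whatever the confounder may be.

Condition on all $\xi_{it}$ and $H_i$. The quadruples remain independent, $B_i=\xi_{i1}\xi_{i2}(2H_i-1)$ is fixed, and (1) becomes

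$$D_i=U_{i2}\,\xi_{i2}\,Y_i(B_i).$$

Here $U_{i2}$ is independent of $Y_i(B_i)$. Its mean is $0$ if $H_i=0$, and $\kappa/w=(\Lambda^2-1)/(\Lambda^2+1)$ if $H_i=1$. By (3), given $A_i=|Y_i(B_i)|>0$, the odds that $Y_i(B_i)>0$ lie in $[\Delta^{-2},\Delta^2]$.

Let $\mathcal G$ consist of $\boldsymbol\xi$, $\mathbf H$, $\mathbf A$ and the tie-breaking. We have shown that

$$|E(\operatorname{sign}D_i\mid\mathcal G)|\le H_i\,\frac{\Lambda^2-1}{\Lambda^2+1}\cdot\frac{\Delta^2-1}{\Delta^2+1}=H_i(2\theta-1),$$

where the factor involving $\Delta$ is 1 if $\Delta=\infty$. Thus, given $\mathcal G$, the scores are fixed and the $X_i$ are independent. Their success probability is $1/2$ when $H_i=0$ and at most $\theta$ when $H_i=1$.

Next we ask which scores the biased quadruples should receive. Related allocation problems arise in Rosenbaum (1987, §4) and Wu and Li (2025).

**Lemma 1.** *Let $0\le c_1\le\dots\le c_I$, and let $X_1,\dots,X_I$ be independent Bernoulli variables with success probabilities at most $s_1,\dots,s_I\in[0,1]$. Then $\sum_jc_jX_j$ is stochastically no larger than it would be with success probabilities $s_{(1)}\le\dots\le s_{(I)}$.*

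*Proof.* Raising each probability to $s_j$ increases the sum stochastically. Suppose that $j<l$ and $s_j>s_l$. Exchanging these probabilities changes the law of $(X_j,X_l)$ only by moving mass $s_j-s_l$ from $(1,0)$ to $(0,1)$. This move adds $c_l-c_j\ge0$ to the sum. Finitely many exchanges sort the probabilities. ∎

Let $g_n(k)$ be the probability that $\sum_jc_jX_j\ge k$ when the $X_j$ are independent, the last $n$ have success probability $\theta$, and the others have success probability $1/2$. It is nondecreasing in $n$, and $g_I(k)$ is the bound of Keele et al. Lemma 1 gives

$$\Pr(T\ge k\mid\mathcal G)\le g_N(k).\tag{5}$$

For a signed rank statistic the functions $g_n$ are not random, so (5) can be averaged over the known distribution of $N$.

One member of the model attains equality for all $k$. Take $d_{it}=1$, $\lambda_1=\lambda_2=\log\Lambda$ and $\delta_2=-\delta_1=\log\Delta$. Let $Y_i(1)=\pm(I+i)$, with odds $\Delta^2$ in favor of the plus sign, and independently let $Y_i(-1)=\pm i$ with even odds. These two variables determine $e_{i1}$ and $e_{i2}$, and they satisfy (3). If $\Delta=\infty$, simply take the constants $Y_i(1)=I+i$ and $Y_i(-1)=i$.

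In this example $V_{it}=U_{it}$. The $N$ quadruples with $H_i=1$ have $A_i=I+i$, so they occupy the top $N$ ranks, and each is positive with probability exactly $\theta$. The others have $A_i=i$ and fair signs. Hence (5) is an equality.

Finally, $g_0(k)<g_I(k)$ whenever $0<k\le\sum_jc_j$. To see this, generate both sums from the same uniform variables. The first never exceeds the second, and with probability at least $(\theta-1/2)^I>0$ the first is $0$ while the second is $\sum_jc_j$. Since $\Pr(N=0)>0$, we have proved the main result.

**Theorem 1.** *Let $\tau=0$ and let $T$ be a signed rank statistic. For every $I$ and $k$,*

$$\max_{\mathcal M(\Lambda,\Delta)}\Pr(T\ge k)=\sum_{n=0}^I\binom In w^n(1-w)^{I-n}g_n(k).\tag{6}$$

*For $0<k\le\sum_jc_j$, this is strictly smaller than $g_I(k)$.*

Evaluating (6) at the observed $T$ gives the exact worst-case p-value. To simulate the bounding variable $\bar T$, draw $N$, toss $\theta$-coins for the $N$ largest scores, and toss fair coins for the rest. By (5), the upper bound also holds when fixed scores are attached to the ranks in a nonmonotone order.

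### 3.2 Consequences for Amplification

Keele et al. identify $\Gamma$ with the curve $\Gamma^2=(\Lambda^2\Delta^2+1)/(\Lambda^2+\Delta^2)$, on which $\theta$ is constant. The exact bound also depends on $w$, which increases with $\Lambda$. Along the curve, (6) therefore rises from its one-parameter value at $(\Gamma,\infty)$ and reaches $g_I(k)$ only in the limit $\Lambda\to\infty$. The sharp analysis improves on theirs at every point of the curve, but it must be computed at the particular $(\Lambda,\Delta)$ of interest.

### 3.3 Using Conventional Methods for Pairs

For the two most common tests, existing software suffices. When all scores equal one, $\bar T$ has the law of a sum of $I$ independent coins, each of which is a $\theta$-coin with probability $w$ and a fair coin otherwise. It is thus binomial with success probability

$$\frac12+w\Big(\theta-\frac12\Big)=\frac{\Lambda\Delta^2+1}{(1+\Lambda)(1+\Delta^2)}.$$

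This is the formula for $\theta$ with $\Lambda$ in place of $\Lambda^2$, and it proves part (a) below. Part (b) is proved in Appendix A.1.

**Corollary 1.**

*(a) The exact worst-case p-value of the sign test equals Rosenbaum's paired bound at $(\Lambda\Delta^2+1)/(\Lambda+\Delta^2)$. In the one-parameter model this value is $\Gamma$.*

*(b) Let $\theta_W=\frac12+w(2-w)(\theta-\frac12)$ and $\Gamma_W=\theta_W/(1-\theta_W)$. For $0<\alpha\le1/2$, the usual normal-approximation sensitivity analysis for Wilcoxon's test, run at $\Gamma_W$, has limiting worst-case size at most $\alpha$. At any smaller parameter its worst-case size tends to one. In the one-parameter model,*

$$\Gamma_W=\Gamma^2\,\frac{\Gamma+3}{3\Gamma+1}.$$

Thus $\Gamma_W$ behaves like $\Gamma^{3/2}$ near one and like $\Gamma^2/3$ for large $\Gamma$. At $\Gamma=2$, the paired parameter falls from $4$ to $20/7$ for Wilcoxon's test and to $2$ for the sign test.

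### 3.4 Scores That Depend on the Data

For the permutational $t$-test, for $M$-statistics and for averaged ranks, the sorted scores can depend on $N$. Then (5) cannot simply be averaged. It can instead be combined with the device of Berger and Boos (1994), which Fogarty and Hasegawa (2019) also use in sensitivity analysis.

Fix $\alpha_0\in(0,\alpha)$ and let $n_0$ be the smallest integer with $\Pr(N>n_0)\le\alpha_0$. On the event $N\le n_0$, inequality (5) gives $\Pr(T\ge k\mid\mathcal G)\le g_{n_0}(k)$ for every $k$. On that event, therefore, $\Pr\{g_{n_0}(T)\le\alpha-\alpha_0\mid\mathcal G\}\le\alpha-\alpha_0$. Adding the probability of the complementary event gives the following.

**Proposition 1.** *For any nonnegative scores $\psi_i(\mathbf A)$, the test that rejects when $g_{n_0}(T)\le\alpha-\alpha_0$ has level $\alpha$ under $\mathcal M(\Lambda,\Delta)$.*

At the cost of $\alpha_0$, only $n_0=Iw+O(\sqrt I)$ quadruples need be treated as biased.

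### 3.5 Heterogeneous Effects

We now work in $\mathcal M(\Gamma,\infty)$ with fixed residuals, so that $\Lambda=\Gamma$. Put $x_i=\xi_{i2}e_{i2}-\xi_{i1}e_{i1}$ and $y_i=\xi_{i2}e_{i2}+\xi_{i1}e_{i1}$. Given $\boldsymbol\xi$,

$$V_{i2}e_{i2}-V_{i1}e_{i1}\ \text{ equals }\ x_i,\ -x_i,\ y_i,\ -y_i\ \text{ with probabilities }\ p^2,\ q^2,\ pq,\ pq.\tag{7}$$

When effects vary, Keele et al. (§3.4) show that (1) still holds, with $\tau$ replaced by the average effect $\bar\tau_i$ in the period 2 pair. The residuals in $e_{i2}$ are then averages over treatment and control. They test the overall average effect by applying the method of Fogarty (2020) at $\Gamma^2$, which studentizes $D_i-(\kappa/w)|D_i|$. This is the case $h=0$ of

$$W_i(h)=D_i-\kappa h-\frac{\kappa}{w}\,(|D_i|-h)_+,\qquad h\ge0.$$

The form of this correction follows the expression for a tail mean in Rockafellar and Uryasev (2000).

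By (7), $E(D_i\mid\boldsymbol\xi)=\bar\tau_i+\kappa x_i$. Since $(|z|-h)_+\ge\max(0,z-h,-z-h)$, we also have

$$E\{(|D_i|-h)_+\mid\boldsymbol\xi\}\ge p^2(\bar\tau_i+x_i-h)+q^2(x_i-\bar\tau_i-h)=\kappa\bar\tau_i+w(x_i-h).$$

On substitution, both $x_i$ and $h$ cancel:

$$E\,W_i(h)\le(1-\kappa^2/w)\,\bar\tau_i,\qquad\text{where }1-\kappa^2/w>0.\tag{8}$$

**Proposition 2.** *Fix $h\ge0$ and $0<\alpha\le1/2$. Suppose that the $W_i(h)$ have uniformly bounded fourth moments and that their average variance $\sigma_I^2$ is bounded away from zero. Let $\bar W$ and $S^2$ be their sample mean and variance. If $\sum_i\bar\tau_i\le0$, then*

$$\limsup_{I\to\infty}\Pr(\sqrt I\,\bar W\ge z_{1-\alpha}S)\le\alpha.$$

*Proof.* By (8), $E\bar W\le0$. By Lyapunov's theorem, $\sqrt I(\bar W-E\bar W)/\sigma_I$ is asymptotically standard normal. By Chebyshev's inequality,

$$S^2=\sigma_I^2+I^{-1}\sum_i(EW_i-E\bar W)^2+o_p(1)\ge\sigma_I^2+o_p(1).$$

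These three facts give the claim. ∎

To compare the tests, suppose that the $D_i$ are independent draws from a continuous distribution with positive mean and finite fourth moment. The power tends to one if $EW_i(h)>0$ and to zero if $EW_i(h)<0$. The value of $\Gamma$ at which the limit changes is the *design sensitivity* (Rosenbaum 2004). Now

$$EW_i(h)-EW_i(0)=\frac\kappa w\int_0^h\{\Pr(|D_i|>s)-w\}\,ds.$$

This is positive whenever $h>0$ and $\Pr(|D_i|>h)\ge w$, and it is largest when $\Pr(|D_i|>h)=w$. Moreover, $EW_i(h)$ is continuous and decreasing in $\Gamma$. If the design sensitivity at $h=0$ is finite, every sufficiently small $h>0$ therefore increases it strictly. The threshold must be chosen in advance or from a separate planning sample.

### 3.6 Triple Differences and Longer Contrasts

Suppose that each matched set contains $K$ pairs, and that under the null the contrast is $D_i=\sum_{t=1}^KV_{it}e_{it}$. The contrast coefficients are absorbed into the arbitrary constants $e_{it}$. The signs $V_{it}$ are independent, with odds in $[1/\Gamma_t,\Gamma_t]$, where $\Gamma_t>1$. Triple differences have $K=4$. Multiplying the odds bounds would call for a paired analysis at $\prod_t\Gamma_t$.

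Apply (4) with $\Pr(U_{it}=1)=\Gamma_t/(1+\Gamma_t)$, as Murtagh and Vadhan (2016) do for unequal privacy parameters. Define

$$L_i=\sum_tU_{it}\log\Gamma_t,\qquad \Theta_i=\frac1{1+\exp(-|L_i|)}.$$

Condition on $\boldsymbol\xi$ and on the unordered pairs of vectors $\{\mathbf U_i,-\mathbf U_i\}$. This fixes $A_i$ and $\Theta_i$, and the two remaining values of $\mathbf U_i$ have probabilities $\Theta_i$ and $1-\Theta_i$. Since $D_i$ is an odd function of $\mathbf U_i$, Lemma 1 applies with $s_i=\Theta_i$.

For equality, take $V_{it}=U_{it}$ and $e_{it}=\log\Gamma_t+\varepsilon i\,1\{t=1\}$, so that $D_i=L_i+\varepsilon iU_{i1}$. Choose $\varepsilon>0$ so that $2\varepsilon I$ is less than every gap in the finite set consisting of zero and the possible values of $|L_i|$. Then the $A_i$ are positive and distinct, and sorting them sorts the $\Theta_i$. Moreover, $D_i$ has the sign of $L_i$ when $L_i\ne0$ and a fair sign otherwise. This proves the following.

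**Theorem 2.** *For a signed rank statistic, the maximum of $\Pr(T\ge k)$ over this null model is $\Pr(\sum_jc_j\bar X_j\ge k)$. Here, given $\Theta_1,\dots,\Theta_I$, the $\bar X_j$ are independent Bernoulli variables with success probabilities $\Theta_{(1)}\le\dots\le\Theta_{(I)}$.*

For the sign test the bound is binomial, with success probability $E\Theta_i=\Pr(L_i>0)+\frac12\Pr(L_i=0)$. For triple differences with a common $\Gamma$, this equals $p^4+4p^3q+3p^2q^2=p^2(p+3q)$. The exact paired parameter is then $\Gamma^2(\Gamma+3)/(3\Gamma+1)$ rather than $\Gamma^4$. At $\Gamma=1.5$ it is 1.84 rather than 5.06.

### 3.7 The Largest Possible Design Sensitivity

Could some other test do better still? Return to quadruples and to $\mathcal M(\Gamma,\infty)$, and consider an alternative under which the $D_i$ are independent with common law $F$. Define

$$\rho=\inf\{r:F(C)\le rF(-C)\text{ for all Borel }C\},\qquad \nu=\sup_C\{F(C)-F(-C)\},$$

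with $\inf\emptyset=\infty$.

A test that is valid in the paired model at $\Gamma^2$ has power at most its level once $\Gamma\ge\sqrt\rho$. The reason is that, given $\mathbf A$, the alternative then belongs to the paired null model. The DID null is smaller. By (7), every null law $Q$ of $D_i$ satisfies both

$$Q(C)\le\Gamma^2Q(-C)\qquad\text{and}\qquad Q(C)-Q(-C)\le\kappa.\tag{9}$$

These are the two inequalities of Kairouz et al. (2017) for a twofold composition. Appendix A.2 shows that every law satisfying (9) is a mixture of DID null laws, and deduces the following.

**Theorem 3.** *Let*

$$\Gamma^*=\max\Big\{\sqrt\rho,\ \frac{1+\nu}{1-\nu}\Big\}\in[1,\infty].$$

*(a) If $\Gamma\ge\Gamma^*$, every level-$\alpha$ test of $\tau=0$ based on $D_1,\dots,D_I$ has power at most $\alpha$ against $F$. For a test based on all $4I$ responses, recorded by quadruple, group and period, the infimum of the power over the additive terms $(\mu_i,\beta_i,\eta_i)$ is at most $\alpha$.*

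*(b) For each $\Gamma$ there is a test, of level $\alpha$ for every $I$, whose power tends to one against every $F$ with $\Gamma^*>\Gamma$.*

If $F$ has a density with $f(x)\ge f(-x)$ for $x>0$, then $(1+\nu)/(1-\nu)=\Pr(D_i>0)/\Pr(D_i<0)$. By Corollary 1(a), this is the design sensitivity of the sign test. That test is therefore optimal whenever the second term in $\Gamma^*$ is the larger.

### 3.8 Remarks on Ties and Zeros

Without ties or zeros, Theorem 1 uses the same statistic as Keele et al. and returns a strictly smaller p-value unless both equal one. With ties or zeros it remains valid, but it need not beat an analysis that averages ranks or discards zeros.

In particular, zeros must not be discarded when using (6) or Corollary 1. If $e_{i2}=-e_{i1}=1$ and $V_{it}=U_{it}$, the unbiased quadruples are exactly those with $D_i=0$, and the rest are positive with odds $\Gamma^2$. The same example shows that the permutational $t$-test cannot simply be run at a smaller paired parameter. Proposition 1 covers these cases.

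## 4 Illustration: The Size of the Gain

Suppose that 190 of 300 contrasts are positive and the rest are negative. At $\Gamma=1.25$, the $\Gamma^2$ rule gives the sign test a p-value bound of about 0.22. The sharp bound is about 0.004.

Table 1 gives design sensitivities when $D_i-\tau$ is standard normal or standard Laplace. The Laplace case arises when there is no hidden bias and the four residuals are independent gamma variables with shape $1/2$ and unit scale. The entries are obtained as follows.

- For the sign test, equate the odds of $D_1>0$ to $\Gamma^2$ or to $\Gamma$.
- For Wilcoxon's test, equate the odds of $D_1+D_2>0$ to $\Gamma^2$ or to $\Gamma_W$.
- For the average effect, solve $EW_i(h)=0$ with $h=0$ or with the best $h$.

**Table 1.** Design sensitivity under the $\Gamma^2$ rule → under the present analysis.

| Errors | $\tau$ | Sign | Wilcoxon | Average effect | Upper limit for any test |
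|---|---|---|---|---|---|
| Normal | 0.5 | 1.50 → 2.24 | 1.78 → 2.14 | 1.88 → 2.20 | ∞ → ∞ |
| Normal | 1 | 2.30 → 5.30 | 3.42 → 4.81 | 3.61 → 4.94 | ∞ → ∞ |
| Laplace | 0.5 | 1.52 → 2.30 | 1.62 → 1.89 | 1.63 → 1.81 | 1.65 → 2.30 |
| Laplace | 1 | 2.11 → 4.44 | 2.53 → 3.33 | 2.54 → 3.28 | 2.72 → 4.44 |

For Laplace errors and $\tau>0$, we have $f(x)/f(-x)=\exp\{2\min(x,\tau)\}$ for $x>0$. Hence $\sqrt\rho=e^\tau$, $\nu=1-e^{-\tau}$ and $\Gamma^*=2e^\tau-1$. The sign test run at $\Gamma$ attains this optimum. It withstands more bias than any paired test run at $\Gamma^2$, including adaptive tests such as that of Howard and Pimentel (2021).

## 5 Discussion

The two assignments in a matched quadruple can each be biased, but their biases cannot always reinforce each other. Accounting for this gives the exact worst case for signed rank tests, and the cost of using two pairs is smaller than $\Gamma^2$ suggests. For the sign test, the paired analysis applies at the original $\Gamma$.

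The argument uses the independence of assignments in the two periods, which is part of the model of Keele et al. and suits repeated cross sections. It does not address their separate logit model for binary outcomes, where conditioning is needed to remove a nuisance parameter. For data-dependent scores and heterogeneous effects, we have proved validity but do not claim that the procedures are optimal.

## Appendices

### A.1 Deriving the Paired Parameter for Wilcoxon's Test

The paired analysis at parameter $\theta'/(1-\theta')$ rejects when

$$T\ge\theta'\frac{I(I+1)}2+z_{1-\alpha}\sqrt{\theta'(1-\theta')\frac{I(I+1)(2I+1)}6}.$$

By Theorem 1, its worst-case size is the probability that $\bar T$ reaches this threshold.

Put $m=\theta-1/2$, $v=1-w$ and $a(n)=n(2I+1-n)/2$, the sum of the top $n$ ranks. Given $N$, the mean of $\bar T$ is $I(I+1)/4+m\,a(N)$ and its variance is

$$\frac14\sum_{j=1}^Ij^2-m^2\sum_{j>I-N}j^2=I^3\Big\{\frac1{12}-\frac{m^2(1-v^3)}3+o_p(1)\Big\}.$$

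This variance is at least $\theta(1-\theta)I^3/3$, and each summand of $\bar T$ is bounded by $I$. The Berry–Esseen theorem therefore gives conditional asymptotic normality, uniformly in $N$. In addition,

$$\frac{a(N)-a(Iw)}{I^{3/2}}=\frac{N-Iw}{\sqrt I}\cdot\frac{2I+1-N-Iw}{2I}$$

is asymptotically normal with mean zero and variance $wv^3$.

Since $\theta_W=1/2+m(1-v^2)$, we have $I(I+1)/4+m\,a(Iw)=\theta_WI(I+1)/2+O(I)$. Taking characteristic functions conditionally on $N$ shows that $\{\bar T-\theta_WI(I+1)/2\}/I^{3/2}$ is asymptotically normal with mean zero and variance

$$\sigma^2=\frac1{12}-\frac{m^2(1-v^3)}3+m^2wv^3.$$

On the same scale, the paired analysis at $\Gamma_W$ uses the limiting variance

$$\frac{\theta_W(1-\theta_W)}3=\frac1{12}-\frac{m^2(1-v^2)^2}3=\sigma^2+\frac23m^2v^2w^2.$$

It has the correct center and a larger variance, so its limiting size is at most $\alpha$. If $\theta'<\theta_W$, the threshold lies below the center by an amount of order $I^2$, and the size tends to one.

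In the one-parameter model, $2m=\kappa/w$. Hence $2\theta_W-1=\kappa(3-\kappa^2)/2$, which gives $\theta_W=p^2(p+3q)$ and $1-\theta_W=q^2(q+3p)$. Their ratio is $\Gamma^2(\Gamma+3)/(3\Gamma+1)$. ∎

### A.2 Deriving the Optimal Design Sensitivity

**Part (a), for tests based on the contrasts.** For a measure $G$, write $\check G(C)=G(-C)$. The condition $\Gamma\ge\Gamma^*$ says that $F\le\Gamma^2\check F$ and $\nu\le\kappa$. Reflection also gives $\check F\le\Gamma^2F$.

Let $J$ be the positive part of $F-\check F$. It has mass $\nu$, and $\check J$ is the negative part. Define

$$P=F-(p^2J+q^2\check J)/\kappa.$$

If $f$ and $\check f$ are the densities of $F$ and $\check F$ with respect to the symmetric measure $F+\check F$, then $P$ has density

$$\{p^2\min(f,\check f)-q^2\max(f,\check f)\}/\kappa.$$

This is symmetric, and it is nonnegative because $p^2/q^2=\Gamma^2$. The mass of $P$ is $1-w\nu/\kappa\ge1-w>0$. Let $P_0$ be $P$ normalized to have mass one, and let $G=J/\kappa+(1-\nu/\kappa)P_0$, which is a probability measure. Then

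$$p^2G+q^2\check G+2pq\,P_0=\frac{p^2J+q^2\check J}\kappa+\Big(1-\frac{w\nu}\kappa\Big)P_0=F.$$

Draw $x_i\sim G$ and $y_i\sim P_0$, all independently. Set $e_{i2}=(x_i+y_i)/2$, $e_{i1}=(y_i-x_i)/2$, $\tau=0$ and $V_{it}=U_{it}$. For each draw of the residuals, this is a null member of $\mathcal M(\Gamma,\infty)$. By (7), after averaging over the draws, the $D_i$ are independent with law $F$. The power against $F$ is therefore an average of null rejection probabilities, so it is at most $\alpha$.

**Part (a), for tests based on all responses.** We use the averaging argument behind the Hunt–Stein theorem. The four responses in quadruple $i$ are equivalent to $D_i$ together with three quantities: the period 1 control response, the period 1 treated-minus-control difference, and the change in the control response. Collect these quantities in $\mathbf M\in\mathbb R^{3I}$. The vector $\mathbf b$ of additive terms $(\mu_i,\beta_i,\eta_i)$ shifts $\mathbf M$ by $\mathbf b$ and leaves $\mathbf D$ unchanged.

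At $\mathbf b=0$, couple the null mixture above with the alternative as $(\mathbf D,\mathbf M^0)$ and $(\mathbf D,\mathbf M^1)$. This is possible because $\mathbf D$ has the same law under both. Independently, draw the coordinates of $\mathbf b$ as independent $\mathcal N(0,s^2)$ variables. The total variation distance between the laws of $(\mathbf D,\mathbf M^0+\mathbf b)$ and $(\mathbf D,\mathbf M^1+\mathbf b)$ is at most

$$E\min\{1,\|\mathbf M^1-\mathbf M^0\|/s\},$$

which tends to zero as $s\to\infty$ by dominated convergence. The first law is a mixture of null laws. Hence the power averaged over $\mathbf b$ is at most $\alpha+o(1)$, and its infimum over $\mathbf b$ is at most $\alpha$.

**Part (b).** Enumerate the finite unions of open intervals with rational endpoints as $C_1,C_2,\dots$. For each $l$, form the averages over $i$ of

$$1\{D_i\in C_l\}-\Gamma^2\,1\{-D_i\in C_l\}\qquad\text{and}\qquad 1\{D_i\in C_l\}-1\{-D_i\in C_l\}-\kappa.$$

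Reject if, for some $l\le I$, either average exceeds

$$(1+\Gamma^2)\sqrt{\log(2^{l+1}/\alpha)/(2I)}.$$

Under the null, the summands in each average are independent, lie in an interval of length at most $1+\Gamma^2$, and have nonpositive means by (9). Hoeffding's inequality bounds each exceedance probability by $\alpha/2^{l+1}$. These bounds sum to at most $\alpha$.

If $\Gamma<\Gamma^*$, then $F$ strictly violates one of the inequalities in (9) on some Borel set $C$. By regularity, $C$ can be approximated arbitrarily well in $(F+\check F)$-measure by sets $C_l$, so the violation also occurs on some fixed $C_l$. The corresponding average converges to a positive number, while its threshold tends to zero. The power therefore tends to one. ∎
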